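\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{On the admissibility of Baranchik and positive-part James--Stein estimators of a normal mean for some concave and balanced loss functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $X\sim N_d(\theta,\sigma^2I_d)$ with $d\ge3$ and $\sigma$ known. Under squared error loss, Stein's estimator $\{1-a\sigma^2/(b+\|X\|^2)\}X$ and the positive-part James--Stein estimator are not generalized Bayes, and are therefore inadmissible. We show that a concave loss can reverse both conclusions.
{\bf (i)} Consider the balanced loss $\omega\rho(\|\delta-X\|^2)+(1-\omega)\rho(\|\delta-\theta\|^2)$, where $\rho'$ is completely monotone with a mixing measure that decays at most exponentially, and $\rho$ is analytic at $0$ if $\omega>0$. We give an explicit $a_*$ such that, for each $a>0$ and all large enough $b$, Stein's estimator is admissible if and only if $a\ge a_*$, and is minimax if $a<2a_*$. This covers $\rho(t)=\log(1+t)$ for every $\omega\in[0,1)$, the unbalanced losses $\|\delta-\theta\|^p$ for every $0<p<2$, and a class of analytic Baranchik estimators.
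{\bf (ii)} For a class of bounded unbalanced losses that includes $1-e^{-\|\delta-\theta\|}$, and all large enough $\sigma$, the positive-part James--Stein estimator with its usual constant $d-2$ is admissible and minimax.
In both cases we construct a prior for which the estimator is exactly generalized Bayes. The thresholds on $b$ and $\sigma$ are not explicit.
\end{abstract}

\section{Introduction}

Balanced loss functions, which go back to Zellner \cite{zellner}, charge an estimate both for its error and for its distance to a target. Let $X\sim N_d(\theta,\sigma^2I_d)$, with $d\ge3$ and $\sigma$ known. With $X$ as the target, the loss incurred by an estimate $\delta$ of $\theta$ is
\begin{equation}\label{loss}
\omega\,\rho(\|\delta-X\|^2)+(1-\omega)\,\rho(\|\delta-\theta\|^2),
\end{equation}
where $\omega\in[0,1)$ and $\rho$ is increasing. The case $\omega=0$ is the unbalanced loss. Concave choices of $\rho$ limit the influence of large errors.

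Marchand and Strawderman \cite{ms} found Baranchik-type estimators \cite{baranchik} that dominate $X$ under (\ref{loss}), for scale mixtures of normals and completely monotone $\rho'$ with $\rho'(0)<\infty$. Hobbad, Marchand and Ouassou \cite{hmo}, whose paper is our starting point, obtained such results for concave $\rho$ and spherically symmetric densities when $d\ge4$. The unbalanced case had been treated in \cite{bs,kms15}. These papers do not decide whether the improved estimators can in turn be improved.

The two best known shrinkage rules in closed form are Stein's estimator \cite{stein56,js} and the positive-part James--Stein estimator,
\begin{equation}\label{two}
\Big(1-\frac{a\sigma^2}{b+\|X\|^2}\Big)X
\qquad\hbox{and}\qquad
\delta_a^+(X)=\Big(1-\frac{a\sigma^2}{\|X\|^2}\Big)_+X .
\end{equation}
For squared error, the answer for these rules is classical.

\begin{lem}[a consequence of \cite{brown71} and \cite{ms}]\label{classical}
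For $\rho(t)=t$, $\omega\in[0,1)$ and $a,b>0$, both estimators in (\ref{two}) are inadmissible under loss (\ref{loss}).
\end{lem}

\noindent Indeed, $X+(1-\omega)g(X)$ is admissible under this loss if and only if $X+g(X)$ is admissible under squared error \cite{ms}. The latter requires $g=\sigma^2\nabla\log m$, where $m$ is a Gaussian convolution and hence an entire function \cite{brown71}. For the first rule $m$ would be a negative power of $b+\|x\|^2$, and for the second $g$ is not analytic. Admissible minimax estimators are accordingly obtained by starting from a prior (e.g., \cite{straw71}). Explicit improvements on the positive-part rule were given in \cite{shao}, and smooth substitutes for it are still being proposed \cite{mt}.

In this paper, we show that Lemma \ref{classical} fails for many concave losses. Theorem \ref{thmB} concerns the Baranchik-type estimators
\begin{equation}\label{bar}
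\delta_{a,b}(X)=\Big\{1-\frac{a\sigma^2}{\|X\|^2}\;s\Big(\frac{\|X\|^2}{b+\|X\|^2}\Big)\Big\}X,
\end{equation}
where
\begin{equation}\label{conds}
s \hbox{ is analytic and non-decreasing on } [0,1],\quad s(0)=0,\quad s'(0)>0,\quad s(1)=1 .
\end{equation}
The choice $s(t)=t$ gives Stein's estimator. Under conditions {\bf C1} and {\bf C2} below, and for large $b$, we find the exact cut-off point on $a$ for admissibility. For instance, $\{1-(d-2)\sigma^2/(b+\|X\|^2)\}X$ is admissible and minimax under $\|\delta-\theta\|^p$ for any given $p\in(0,2)$, once $b$ is large enough. Theorem \ref{thmP} shows that $\delta^+_{d-2}$ is admissible and minimax under the unbalanced losses satisfying {\bf C1} and {\bf C3}, such as $1-e^{-\|\delta-\theta\|}$, once $\sigma$ is large enough.

The reason is as follows. To recover a prior from an estimator under squared error, one must undo a Gaussian convolution, which is rarely possible. Under a concave loss, the kernel to be undone inherits the real or complex singularities of $\rho$, and so it smooths much less. For a nonlinear estimator the Bayes equation is no longer a convolution equation, and the work consists in solving it exactly with a positive measure.

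The closest earlier results that we know of are these. Takada \cite{takada} represented the positive-part rule as a posterior mode. Posterior modes for log-concave priors are Bayes under a Bregman loss built from the prior itself \cite{burger}. Neither fact gives admissibility under a loss that depends only on the error. In one dimension, the non-analytic maximum likelihood estimator of a restricted location parameter can be Bayes under absolute error loss \cite{iwasa,kmps}. The priors that yield \emph{linear} Bayes estimators under $L^p$ losses are studied by Fourier methods in \cite{barnes}. When the variance is \emph{unknown}, a closed-form admissible minimax estimator under quadratic loss is available \cite{mst}. Finally, the critical prior tail $\|\theta\|^{2-d}$ that appears below is the one expected from Brown's work \cite{brown71,brown79}. What is new here is that the estimators (\ref{two}) and (\ref{bar}) have priors at all.

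Sections 2 and 3 deal with the estimators (\ref{bar}) and $\delta_a^+$ respectively, and each ends with examples. Section 4 lists what remains open. Three Fourier-analytic lemmas are proved in the Appendix.

\section{Risk analysis of Baranchik estimators for loss $\omega\rho(\|\delta-X\|^2)+(1-\omega)\rho(\|\delta-\theta\|^2)$}

\subsection{Preliminary results and definitions}

Throughout the paper we assume
\[
{\bf C1}:\quad \rho \hbox{ is continuous},\quad \rho(0)=0,\quad \rho'(t)=\int_{[0,\infty)}e^{-\alpha t/2}\,H(d\alpha)\ \hbox{ for } t>0,
\]
for a non-zero measure $H$. Thus $\rho$ is strictly increasing and concave. The estimator $X$ is minimax under (\ref{loss}) (see \cite{ms}), and so is any estimator that dominates it.

We write $\phi_\sigma$ for the $N_d(0,\sigma^2I_d)$ density, $\phi=\phi_1$, and $e_1$ for the first unit vector. A function on $[0,\infty)$ is identified with the corresponding radial function on $\R^d$. The Fourier transform is $\hat u(\xi)=\int u(z)e^{-i\xi^\top z}dz$, and $h(D)$ is the operator that multiplies it by $h(\xi)$. The letters $c,C$ denote positive constants that may change from line to line.

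We first reduce admissibility to an integral equation. Let $v\ge0$ be a bounded continuous function on $[0,\infty)$ such that $r/2+v(r)$ is non-decreasing. Define an estimator by
\begin{equation}\label{deltav}
\delta_v(x)=0\ \hbox{ if }\|x\|\le v(0),\qquad \delta_v(x)=r\,\frac{x}{\|x\|}\ \hbox{ if }\|x\|=r+v(r),\ r>0 .
\end{equation}
For a prior measure $\pi$, $r>0$ and $u\in\R$, put
\begin{equation}\label{Psi}
\Psi(r,u)=\int\big\{(1-\omega)\rho'(\|z\|^2)\,z_1+\omega\rho'(u^2)\,u\big\}\,e^{(uz_1-\|z\|^2/2)/\sigma^2}\,\pi(d\theta),\qquad z=\theta-re_1 .
\end{equation}
Here and below, terms with a factor $\omega$ are absent when $\omega=0$.

\begin{lem}\label{blyth}
Assume {\bf C1}, with $\rho'(0)<\infty$ if $\omega>0$. Let $w(r)=(1+r)^{-\beta}$ with $\beta>0$. Let $\pi$ consist of a radial density $p\ge cw$ and a mass $\nu\ge0$ at the origin. Suppose that either $\nu=0$ and $p\le Cw$, or $z\mapsto\rho(\|z\|^2)$ is Lipschitz and $\pi\{\theta:\|\theta-y\|\le1\}\le Cw(y)$ for all $y$. If
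\begin{equation}\label{cross}
\Psi(r,u)\,{\rm sgn}(u-v(r))\ \ge\ c\,|u-v(r)|\,w(r)\qquad\hbox{for all } r>0,\ u\in\R,
\end{equation}
then $\delta_v$ is generalized Bayes with respect to $\pi$, and it is admissible if $\beta\ge d-2$. When $\omega=0$, condition (\ref{cross}) follows from the equation
\begin{equation}\label{bayeseq}
\Psi(r,v(r))=0\qquad\hbox{for all } r>0 .
\end{equation}
\end{lem}

\noindent{\bf Proof.} Let $\Psi_1$ be the part of (\ref{Psi}) with the factor $1-\omega$. Its derivative in $u$ has a non-negative integrand. Keeping only the region $\|z\|\le1$, $uz_1\ge0$ gives
\begin{equation}\label{slope}
\partial_u\Psi_1(r,u)\ \ge\ c\inf_{\|z\|\le1}p(re_1+z),
\end{equation}
which proves the last assertion.

By symmetry, take $x=\|x\|e_1\neq0$. For any spherically symmetric prior, the action $re_1$ has posterior loss no larger than that of any other action $y$ of norm $r$. This is clear for the first term of (\ref{loss}). For the second, let $\theta\mapsto\theta'$ be the reflection that exchanges $y$ and $re_1$. The difference of the unnormalized posterior losses is $1-\omega$ times the integral of
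\[
\{\rho(\|y-\theta\|^2)-\rho(\|re_1-\theta\|^2)\}\,\{\phi_\sigma(x-\theta)-\phi_\sigma(x-\theta')\}
\]
over the half-space of points closer to $re_1$ than to $y$, where both factors are non-negative.

Let $\Lambda(r)$ be the integral of the loss of $re_1$ against $\phi_\sigma(x-\theta)\pi(d\theta)$, and let $r_0=\|\delta_v(x)\|$. Concavity gives $\|z\|\rho'(\|z\|^2)\le C(\|z\|^{-1}+\|z\|)$. Under either assumption on $\pi$, Fubini's theorem then shows that $\Lambda$ is locally absolutely continuous, with
\[
\Lambda'(r)=-2\,\phi_\sigma(ue_1)\,\Psi(r,u),\qquad u=\|x\|-r .
\]
The number $u-v(r)$ has the sign of $r_0-r$ and modulus at least $|r-r_0|/2$. Since $v$ is bounded, (\ref{cross}) yields
\begin{equation}\label{growth}
\Lambda(r)-\Lambda(r_0)\ \ge\ c\,\min\{1,(r-r_0)^2\}\,w(x).
\end{equation}
Hence $\delta_v$ is generalized Bayes.

Now let $\beta\ge d-2$. We use Blyth's method \cite{blyth}. For $0<\tau\le1$ and $n\ge1$, put
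\[
j(\theta)=(1+\|\theta\|)^{-\tau}(1+\|\theta\|/n)^{-d},\qquad q(x)=\frac{\tau}{1+\|x\|}+\frac{d}{n+\|x\|}.
\]
The measure $j\pi$ is finite, and $|j(\theta)/j(x)-1|\le q(x)(1+\|\theta-x\|)^{d+3}$ by the mean value theorem. Let $\Lambda_j$ be the analogue of $\Lambda$ for the prior $j\pi/j(x)$. By concavity and the bounds on $\pi$, the integral defining $\Lambda(r)$ lies between two constant multiples of $\rho(1+\|re_1-x\|^2)\,w(x)$. This remains true when the factor $(1+\|\theta-x\|)^{d+3}$ is inserted. Using also the above bound on the gradient of the loss, we get
\[
|\Lambda_j-\Lambda|\le Cq(x)\Lambda\ \hbox{ for all } r,\qquad
|\Lambda_j'-\Lambda'|\le Cq(x)w(x)\ \hbox{ for } |r-r_0|\le1 .
\]
If $|r-r_0|\ge1$, then (\ref{growth}) gives $\Lambda(r)\ge(1+c)\Lambda(r_0)$. So $\Lambda_j(r)\ge\Lambda_j(r_0)$ once $\tau+d/n$ is small. If $|r-r_0|\le1$, then
\[
\Lambda_j(r_0)-\Lambda_j(r)\le\{Cq(x)|r-r_0|-c(r-r_0)^2\}\,w(x)\le Cq(x)^2w(x).
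\]
The risk of $\delta_v$ is bounded. Its Bayes risk under $j\pi$ is thus finite, and exceeds the minimum by at most
\[
C\int j\,q^2w\,dx\ \le\ C\tau^2\int\frac{dx}{(1+\|x\|)^{d+\tau}}+C\int\frac{(1+\|x\|)^{2-d-\tau}}{(n+\|x\|)^2}\,dx .
\]
The second term tends to $0$ as $n\to\infty$, and the first is $O(\tau)$.

Suppose that a possibly randomized $\delta$ has risk nowhere larger than that of $\delta_v$. Letting $n\to\infty$ and then $\tau\to0$, monotone convergence shows that the two risks agree almost everywhere. Finite risk functions are continuous here, by dominated convergence. Indeed, for $\theta$ in a cube with vertices $\theta_i$, we have $\phi_\sigma(x-\theta)\le C\sum_i\phi_\sigma(x-\theta_i)$ and $\rho(\|y-\theta\|^2)\le2\rho(\|y-\theta_i\|^2)+C$. So the risks agree everywhere. \qed

\medskip
For the rest of Section 2 we take $\sigma=1$, which amounts to rescaling $X$ and $\rho$. We add the scale-invariant condition
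\[
{\bf C2}:\quad H([\alpha,2\alpha])\ge e^{-C\alpha}\hbox{ for all large }\alpha;\ \hbox{ if }\omega>0,\hbox{ then $\rho$ is also analytic at }0 .
\]
With $Z\sim N_d(0,I_d)$, define
\begin{equation}\label{astar}
\kappa=\E\{\rho'(\|Z\|^2)Z_1^2\},\qquad \mu=1+\frac{\omega\rho'(0)}{(1-\omega)\kappa},\qquad a_*=\frac{d-2}{\mu},
\end{equation}
so that $\mu=1$ when $\omega=0$. The kernel that replaces the Gaussian one is
\[
K(z)=\frac1\kappa\int\frac{\phi(\sqrt{1+\alpha}\,z)}{1+\alpha}\,H(d\alpha),
\qquad\hbox{for which}\quad \nabla K(z)=-\frac1\kappa\,z\,\rho'(\|z\|^2)\,\phi(z).
\]
Up to a constant, it is the tail integral used in \cite{berger}, applied to the tilted density $\rho'(\|z\|^2)\phi(z)$ of \cite{bs,hmo}. Since $\kappa=\int(1+\alpha)^{-d/2-1}H(d\alpha)$, it is a probability density.

\begin{lem}\label{kernel}
Under {\bf C1} and {\bf C2}, there is $\Gamma>0$ such that, for $\xi\in\R^d$ and $\zeta\in\mathbb{C}^d$,
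\[
\hat K(\xi)\ge e^{-\Gamma\|\xi\|},\qquad
|\hat K(\xi+\zeta)|+|\hat\phi(\xi+\zeta)|\le2\,e^{\Gamma\|\zeta\|+\|\zeta\|^2/2}\,\hat K(\xi).
\]
Consequently $|\partial^\gamma(1/\hat K)|\le C_\gamma/\hat K$ on $\R^d$ for every multi-index $\gamma$.
\end{lem}

\noindent{\bf Proof.} We have
\[
\hat K(\xi)=\frac1\kappa\int(1+\alpha)^{-d/2-1}e^{-\xi^\top\xi/(2+2\alpha)}H(d\alpha)=\E\,e^{-T\xi^\top\xi/2}
\]
for a random variable $T\in(0,1]$. In particular $\hat\phi\le\hat K$ on $\R^d$. Keeping only $\|\xi\|\le\alpha\le2\|\xi\|$ gives $\hat K(\xi)\ge e^{-C\|\xi\|}$ for large $\xi$, and then for all $\xi$. The function $f(t)=-\log\E\,e^{-Tt/2}$ is concave with $f(0)=0$, so $0\le f'(t)\le f(t)/t\le C/\sqrt t$. Thus $\log\hat K$ is Lipschitz on $\R^d$, say with constant $\Gamma$. An imaginary shift $i\zeta'$ increases the modulus of $\hat K$ or $\hat\phi$ by a factor of at most $e^{\|\zeta'\|^2/2}$. This gives both inequalities, and the last assertion follows from Cauchy's estimates. \qed

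\medskip
We will solve (\ref{bayeseq}) in a weighted version of Sj\"ostrand's algebra \cite{sjostrand}. Fix $\chi_0\in C_c^\infty(\R^d)$ with $\sum_{m\in\mathbb{Z}^d}\chi_0(\xi-m)=1$, and let $\Box_m=\chi_0(D-m)$. For $0<\eps\le1$ and $p\in\R$, set
\begin{equation}\label{norms}
U_p(y)=(1+\eps^2\|y\|^2)^{-p/2},\qquad
N_p(u)=\sum_{m\in\mathbb{Z}^d}e^{\Gamma\|m\|}\sup_y\frac{|\Box_mu(y)|}{U_p(y)} .
\end{equation}
For vector fields we sum over components. The properties of $N_p$ that we need are in Lemma \ref{A1}. All of them hold uniformly in $\eps$.

\subsection{Admissibility finding}

\begin{theorem}\label{thmB}
Let $X\sim N_d(\theta,I_d)$ with $d\ge3$. Consider loss (\ref{loss}) with $\omega\in[0,1)$ and $\rho$ satisfying {\bf C1} and {\bf C2}. Let $s$ satisfy (\ref{conds}), let $a>0$, and let $\mu,a_*$ be as in (\ref{astar}). There is $b_0=b_0(d,\rho,\omega,s,a)$ such that, for every $b\ge b_0$:
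\begin{enumerate}
\item[{\bf (a)}] $\delta_{a,b}$ is generalized Bayes with respect to a density lying between two positive multiples of $(1+\|\theta\|^2/b)^{-\mu a/2}$, and so is proper Bayes if $\mu a>d$;
\item[{\bf (b)}] $\delta_{a,b}$ is admissible if and only if $a\ge a_*$, and it is dominated by $\delta_{a_*,b}$ otherwise;
\item[{\bf (c)}] if $a<2a_*$, then $\delta_{a,b}$ dominates $X$ and is minimax.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.} Put $\eps=b^{-1/2}$, $\beta=\mu a$ and $\ell(y)=(b+\|y\|^2)^{1/2}$, so that $1/\ell=\eps U_1$. We take $b$ large. No constant below depends on $b$.

\smallskip\noindent{\it Step 1: inverting the estimator.} The function $s_1(t)=s(t)/t$ is analytic and positive on $[0,1]$. We have $\delta_{a,b}(x)=x-G(x)$, where
\[
G(x)=\frac{a\,s_1(t)}{b+x^\top x}\,x,\qquad t=\frac{x^\top x}{b+x^\top x}.
\]
The equation $\nabla M_0+\mu GM_0=0$ has the solution
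\[
M_0=(1-t)^{\beta/2}\exp\Big(-\frac\beta2\int_0^t\frac{s_1(t')-1}{1-t'}\,dt'\Big),
\]
where the integrand is analytic on $[0,1]$ because $s_1(1)=1$.

On the complex tube $x=y+iy'$, $\|y'\|<\Gamma+3$, we have $b+x^\top x=\ell(y)^2(1+O(\eps))$. So $t$ stays within $O(\eps)$ of $[0,1]$. Hence $G$ and $M_0^{\pm1}$ are holomorphic there, with $\partial^\gamma G=O(\ell^{-1-|\gamma|})$ and $M_0^{\pm1}=O(U_{\pm\beta})$. By contraction, the equation $V(x)=G(x+V(x))$ has a holomorphic solution on the tube $\|y'\|<\Gamma+2$, and
\begin{equation}\label{V}
\partial^\gamma V=O(\ell^{-1-|\gamma|}),\qquad \partial^\gamma(V-G)=O(\ell^{-3})\qquad(|\gamma|\le2).
\end{equation}
On $\R^d$, the map $y\mapsto y+V(y)$ is the inverse of $\delta_{a,b}$. Moreover $V(y)=v(\|y\|)\,y/\|y\|$ with $0\le v\le C\eps$ and $|v'|\le C\eps^2$. Thus $\delta_{a,b}=\delta_v$ in the notation (\ref{deltav}). Lemma \ref{A1}(c) gives
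\begin{equation}\label{sizes}
N_1(G)+N_1(V)\le C\eps,\qquad N_2(V-G)\le C\eps^2,\qquad N_{\pm\beta}(M_0^{\pm1})\le C .
\end{equation}
If $\omega>0$, it also gives $N_1\big(\rho'(V^\top V)-\rho'(0)\big)\le C\eps$.

\smallskip\noindent{\it Step 2: rewriting the Bayes equation.} Consider the Banach space of real radial functions $M$ with
\[
\tn{M}=N_\beta(M)+\eps^{-1}N_{\beta+1}(\nabla M)<\infty .
\]
For such $M$ put $\pi_M=\sum_m\hat K(D)^{-1}\Box_mM$. Since $\hat K(0)=1$, we have $1/\hat K(\xi)-1=\sum_k\xi_k\int_0^1\partial_k(1/\hat K)(\tau\xi)\,d\tau$. Lemmas \ref{kernel} and \ref{A1}(b) show that the series converges and that
\begin{equation}\label{piM}
|\pi_M-M|\le C\eps\,\tn{M}\,U_\beta .
\end{equation}
As $\hat K$ has no real zero, $\pi_M$ is the only bounded solution of $K*\pi_M=M$. It is therefore real and radial.

Let $\lambda=\omega/\{(1-\omega)\kappa\}$, so that $\mu=1+\lambda\rho'(0)$. Equation (\ref{bayeseq}) for the density $\pi_M$ says that the real, orthogonally equivariant vector field
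\[
F(y)=\int\big\{-\nabla K(z)+\lambda\rho'(\|V\|^2)\,V\phi(z)\big\}\,e^{V^\top z}\,\pi_M(y+z)\,dz,\qquad V=V(y),
\]
vanishes. Expand in powers of $\zeta\in\mathbb{C}^d$:
\[
\frac{\hat K(\xi-i\zeta)}{\hat K(\xi)}=\sum_\gamma\zeta^\gamma B_\gamma(\xi),\qquad
\frac{\hat\phi(\xi-i\zeta)}{\hat K(\xi)}=\sum_\gamma\zeta^\gamma A_\gamma(\xi).
\]
Here $B_0\equiv1$ and $A_0(0)=1$. By Lemma \ref{kernel} and Cauchy's estimates on the unit polydisc, each derivative of $A_\gamma$ and $B_\gamma$ is bounded uniformly in $\xi$ and $\gamma$. Since
$\int-\nabla K(z)e^{(\zeta+i\xi)^\top z}dz=(\zeta+i\xi)\hat K(\xi-i\zeta)$, computing on each $\Box_mM$ and summing gives
\[
F=\sum_\gamma V^\gamma F_\gamma,\qquad
F_\gamma=B_\gamma(D)\nabla M+V\,B_\gamma(D)M+\lambda\rho'(\|V\|^2)\,V\,A_\gamma(D)M .
\]
Thus $F=\nabla M+\mu GM-\mathcal{E}M$, where
\begin{align*}
-\mathcal{E}M={}&\mu(V-G)M+\sum_{\gamma\ne0}V^\gamma F_\gamma\\
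&+\lambda V\Big[\rho'(\|V\|^2)\{A_0(D)-1\}M+\{\rho'(\|V\|^2)-\rho'(0)\}M\Big].
\end{align*}
As for (\ref{piM}), $\{A_0(D)-1\}M$ is obtained by applying multipliers with bounded derivatives to $\nabla M$. Apart from the first term, each term of $\mathcal EM$ therefore contains either two factors of $N_1$-norm $O(\eps)$, or one such factor and $\nabla M$. By (\ref{sizes}) and Lemma \ref{A1}(a),(b), the series converges geometrically and
\begin{equation}\label{Ebound}
N_{\beta+2}(\mathcal{E}M)\le C\eps^2\,\tn{M}.
\end{equation}

\smallskip\noindent{\it Step 3: solving the equation.} Let $E$ be a real equivariant field with $N_{\beta+2}(E)\le1$. Then $E/M_0$ is the gradient of a radial function $\psi$ with $\psi(0)=0$, and $N_2(\nabla\psi)\le C$. Integration along rays gives $|\psi|\le C\int_0^\infty U_2\,dr\le C/\eps$. So $N_0(\psi)\le C/\eps$ by Lemma \ref{A1}(d). The function $\mathcal{I}E=M_0\psi$ satisfies $\nabla(\mathcal{I}E)=E-\mu G\,\mathcal{I}E$, whence $\tn{\mathcal{I}E}\le C/\eps$.

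With (\ref{Ebound}), the linear operator $\mathcal{IE}$ has norm $O(\eps)$. Since $\tn{M_0}\le C$, the series $M=\sum_{k\ge0}(\mathcal{IE})^kM_0$ converges, and $\tn{M-M_0}\le C\eps$. It satisfies $\nabla M+\mu GM=\mathcal{E}M$, that is, $F=0$. By (\ref{piM}), the function $\pi=\pi_M$ satisfies
\begin{equation}\label{priorB}
\pi=M_0\,(1+O(\eps))\quad\hbox{uniformly on }\R^d .
\end{equation}
It is thus a solution of (\ref{bayeseq}) with $cU_\beta\le\pi\le CU_\beta$.

\smallskip\noindent{\it Step 4: the crossing condition.} We check (\ref{cross}) when $\omega>0$. Write $\Psi=\Psi_1+\Psi_2$, with
\[
\Psi_2(r,u)=\omega\rho'(u^2)\,u\int e^{uz_1-\|z\|^2/2}\,\pi(re_1+z)\,dz .
\]
By (\ref{slope}), $\partial_u\Psi_1\ge c_1U_\beta(r)$ for some $c_1>0$. The function $\Psi_2$ has the sign of $u$, and $\partial_u\Psi_2\ge(c-C|u|)U_\beta(r)\ge0$ for $|u|\le u_0$, where $u_0>0$ does not depend on $b$. Also $0\le v(r)\le C\eps$ and $0\le\Psi_2(r,v(r))\le C\eps U_\beta(r)$.

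So for $u\le u_0$, the difference $\Psi_2(r,u)-\Psi_2(r,v(r))$ has the sign of $u-v(r)$ or is zero. For $u>u_0$ and small $\eps$, it is at least $-C\eps U_\beta(r)\ge-\frac12c_1(u-v(r))U_\beta(r)$. Together with (\ref{bayeseq}), this gives (\ref{cross}). Lemma \ref{blyth} now proves (a), as well as admissibility when $\mu a\ge d-2$.

\smallskip\noindent{\it Step 5: the risk.} Under $\theta$, the error $\delta_{a,b}(X)-\theta$ has density
$\phi(z+V(\theta+z))\det\{I+V'(\theta+z)\}$, where $V'$ is the Jacobian matrix. By (\ref{V}) and Taylor's formula, this equals
\[
\phi(z)\Big[1-z^\top G-z^\top G'z+{\rm div}\,G+\tfrac12\{(z^\top G)^2-\|G\|^2\}+O(\ell^{-3}e^{2\|z\|})\Big],
\]
with $G$, $G'$ and $\ell$ evaluated at $\theta$. Integration by parts gives $\E\{\rho(\|Z\|^2)(ZZ^\top-I)\}=2\kappa I$. When $\omega>0$, we also have $\E_\theta\,\rho(\|G(X)\|^2)=\rho'(0)\|G(\theta)\|^2+O(\ell^{-3})$. Hence, uniformly in $\theta$ and with $t=\|\theta\|^2/\ell^2$, the risk of $\delta_{a,b}$ minus that of $X$ is
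\begin{align*}
\Delta_a(\theta)&=(1-\omega)\kappa\,\{\mu\|G\|^2-2\,{\rm div}\,G\}+O(\ell^{-3})\\
&=(1-\omega)\kappa\,\Big\{\mu a\,(a\,s(t)-2a_*)\frac{s_1(t)}{\ell^2}-\frac{4ab\,s'(t)}{\ell^4}\Big\}+O(\ell^{-3}).
\end{align*}
Recall that $s\le1$, $s'\ge0$, $s_1\ge c$ and $\ell\ge\sqrt b$. If $a<2a_*$, then $\Delta_a<0$ everywhere for large $b$, which is (c). If $a<a_*$, then
\[
\Delta_{a_*}-\Delta_a\le-(1-\omega)\kappa\mu\,(a_*-a)^2s_1(t)\,\ell^{-2}+O(\ell^{-3})<0
\]
everywhere for large $b$, which completes (b). \qed

\subsection{Examples and discussion}

\subsubsection{Power losses}

For $\omega=0$ and $\rho(t)=t^{p/2}$ with $0<p<2$, the measure $H$ has density proportional to $\alpha^{-p/2}$. So {\bf C2} holds and $a_*=d-2$. For $d-2\le a<2(d-2)$ and large $b$, Stein's estimator is admissible and minimax under $\|\delta-\theta\|^p$, although the loss is not convex when $p<1$. By (\ref{priorB}), its prior is $(1+\|\theta\|^2/b)^{-a/2}\{1+O(b^{-1/2})\}$. The same conclusions hold for $\rho(t)=2\Phi(\sqrt t)-1$, with $\Phi$ the standard normal c.d.f., where $H$ has density proportional to $(\alpha-1)^{-1/2}$ on $(1,\infty)$.

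\subsubsection{Balanced losses and the cut-off point}

The choices $\log(1+t)$, $t/(1+t)$ and $(1+t)^q-1$ with $0<q<1$ appear, up to normalization, in \cite{ms,hmo}. For each of them $H$ is a multiple of a Gamma distribution, so Theorem \ref{thmB} applies for all $\omega\in[0,1)$. It also applies to $\rho(t)=t+c\log(1+t)$, however small $c>0$ is. Thus Lemma \ref{classical} does not survive small perturbations of the loss. For $d\ge5$, the range $d/\mu<a<2a_*$ is not empty and gives proper Bayes minimax estimators that are rational functions of $X$.

The cut-off point is easy to compute, since $\kappa=\E\,\rho'(\chi^2_{d+2})$. Take the loss and dimension used for illustration in \cite{hmo}, namely $\rho(t)=\log(1+t)$, $\omega=1/2$ and $d=6$, here with normal errors. Then
\[
\kappa=\frac1{96}\Big(14-\int_0^\infty\frac{e^{-t/2}}{1+t}\,dt\Big)\approx0.136,\qquad a_*\approx0.480,\qquad d/\mu\approx0.719 .
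\]
For large $b$, Stein's estimator is minimax for each of $a=1/4$, $1/2$ and $3/4$. The first is inadmissible, the second is admissible, and the third is admissible and proper Bayes.

\subsubsection{Reflected normal loss}

Strict concavity cannot replace {\bf C2}. Let $\omega=0$ and $\rho(t)=1-e^{-\alpha t/2}$, so that $H$ is a point mass. A generalized Bayes rule satisfies $\delta(x)=(\nabla\log L)(x+\alpha\delta(x))$, where
\[
L(y)=\int e^{y^\top\theta-(1+\alpha)\|\theta\|^2/2}\,\pi(d\theta)
\]
is entire. For Stein's estimator and $x=te_1$, this would express $t$ as a meromorphic function of $(1+\alpha)t-\alpha at/(b+t^2)$. That is impossible, because this rational map has degree three. So Stein's estimator is not generalized Bayes for any $a,b>0$.

\section{Risk analysis of the positive-part estimator for loss $\rho(\|\delta-\theta\|^2)$}

\subsection{Admissibility finding}

In this section $\omega=0$ and $\sigma$ is again arbitrary. Besides {\bf C1}, we assume
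\begin{align*}
{\bf C3}:\quad&k(r)=1-\rho(r^2)\hbox{ is infinitely differentiable on }[0,\infty),\ \ k'(0)<0,\ \ k'''(0)<0,\\
&\hbox{and, for some } c_0>0,\ \ k^{(j)}(r)=O(e^{-c_0r})\hbox{ for every } j\ge0 .
\end{align*}
The main example is $\rho(t)=1-e^{-\sqrt t}$, for which $k(r)=e^{-r}$. We begin with the risk comparisons, which are elementary. As in \cite{kms15,ms}, they use the mixture representation of the loss.

\begin{lem}\label{compare}
Let $\omega=0$, and let $\rho$ be bounded and satisfy {\bf C1}. Then $\delta_a^+$ dominates $X$ for $0<a\le2(d-2)$, and $\delta^+_{d-2}$ dominates $\delta_a^+$ for $0<a<d-2$.
\end{lem}

\noindent{\bf Proof.} By scaling take $\sigma=1$. Since $\rho$ is a positive mixture of the functions $1-e^{-\alpha t/2}$, $\alpha>0$, it suffices to treat these. Put $\tau=\alpha/(1+\alpha)$, $g(x)=\delta_a^+(x)-x$ and $y=x+\tau g(x)$. The map $x\mapsto y$ is a bi-Lipschitz bijection, and
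\[
\|x-\theta\|^2+\alpha\|\delta_a^+(x)-\theta\|^2=(1+\alpha)\|y-\theta\|^2+\tau\|g(x)\|^2 .
\]
Therefore
\[
\E_\theta\,e^{-\alpha\|\delta_a^+(X)-\theta\|^2/2}=\int\phi\big(\sqrt{1+\alpha}\,(y-\theta)\big)\,J_a(y)\,dy,\qquad
J_a(y)=\frac{e^{-\tau\|g(x)\|^2/2}}{\det\{I+\tau g'(x)\}} .
\]
With $u=a/\|x\|^2$, we find
\[
J_a(y)=\begin{cases}(1-\tau u)^{1-d}(1+\tau u)^{-1}e^{-\tau au/2}&\hbox{if } a<\|y\|^2/(1-\tau)^2,\\[2pt]
(1-\tau)^{-d}\,e^{-\tau\|y\|^2/\{2(1-\tau)^2\}}&\hbox{if } a>\|y\|^2/(1-\tau)^2.\end{cases}
\]
In the first case $\log J_a>\tau u(d-2-a/2)$, and in the second $\log J_a>\tau(d-a/2)$. The estimator $X$ corresponds to $J_0=1$, so the first assertion follows.

Now fix $y\ne0$. In the first case $a=\|y\|^2u/(1-\tau u)^2$ increases with $u\in(0,1)$, and
\[
\frac{d}{du}\log J_a(y)=\tau\Big(\frac{d-1-a}{1-\tau u}-\frac1{1+\tau u}\Big)>0\qquad\hbox{for } a\le d-2 .
\]
At $u=1$, $J_a(y)$ jumps up by the factor $(1+\tau)/(1-\tau)$, and it is constant in $a$ afterwards. So $J_{d-2}\ge J_a$ for $a<d-2$, with strict inequality for large $\|y\|$. \qed

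\begin{theorem}\label{thmP}
Let $X\sim N_d(\theta,\sigma^2I_d)$ with $d\ge3$. Consider the loss $\rho(\|\delta-\theta\|^2)$ with $\rho$ satisfying {\bf C1} and {\bf C3}, and let $a>0$. There is $\sigma_0=\sigma_0(d,\rho,a)$ such that, for every $\sigma\ge\sigma_0$:
\begin{enumerate}
\item[{\bf (a)}] $\delta_a^+$ is generalized Bayes with respect to a prior made of a point mass at the origin and a positive density, and this prior is proper if $a>d$;
\item[{\bf (b)}] $\delta_a^+$ is admissible if and only if $a\ge d-2$;
\item[{\bf (c)}] if $d-2\le a\le2(d-2)$, then $\delta_a^+$ is admissible and minimax.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.} We have $\delta_a^+=\delta_v$ with $v(r)=\{(r^2+4a\sigma^2)^{1/2}-r\}/2$. Put $\eps=1/\sigma$ and $r_*=\min(r,1)$, and let $U_p$ be as in (\ref{norms}). The loss is Lipschitz. By Lemmas \ref{blyth} and \ref{compare}, it is enough to find a solution of (\ref{bayeseq}) consisting of a positive mass at the origin and a radial density $P$ with
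\begin{equation}\label{goal}
c\,U_a\le P\le C\,U_a\,r_*^{2-d}.
\end{equation}
We take $\eps$ small. No constant below depends on $\eps$.

\smallskip\noindent{\it Step 1: the kernel.} Let
\[
K(r)=-c_\eps\int_r^\infty k'(u)\,e^{-\eps^2u^2/2}\,du,\qquad
\eta(r)=\eps^2v(r)=\frac{2a\eps}{(\eps^2r^2+4a)^{1/2}+\eps r},
\]
where $c_\eps$ makes $K$ a probability density on $\R^d$. Then (\ref{bayeseq}) reads
\begin{equation}\label{eqP}
\int-\partial_1K(z)\,e^{\eta(r)z_1}\,\pi(d\theta)=0,\qquad z=\theta-re_1,\quad r>0 .
\end{equation}
We have $\eta(0)=\eps\sqrt a$ and $|\eta^{(j)}|\le C_j(\eps U_1)^{j+1}$. The function $M_0(r)=\exp(-\int_0^r\eta)$ lies between $cU_a$ and $CU_a$.

The Appendix defines the symbol classes $S^m$, and a space $\mathcal{P}$ of smooth, exponentially decreasing functions on $[0,\infty)$. Lemma \ref{A2}, applied to $K-|K'(0)|e^{-r}$, and formula (\ref{explicit}) give
\begin{equation}\label{Khat}
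\hat K(\xi)-c_d\,|K'(0)|\,(1+\|\xi\|^2)^{-(d+1)/2}\in S^{-d-3}.
\end{equation}
The same holds for $k$. Moreover $\hat k>0$, because $k$ is a positive mixture of Gaussian functions by {\bf C1}. Hence $\hat k\ge c(1+\|\xi\|)^{-d-1}$. As $\eps\to0$, $K$ converges in $\mathcal{P}$ to a positive multiple of $k$. So $\hat K$ obeys the same lower bound, and $1/\hat K$ stays bounded in $S^{d+1}$.

This has two consequences. First, since $\hat K(0)=1$, we can write $1/\hat K-1=\sum_ji\xi_jh_j(\xi)$ with $h_j$ bounded in $S^d$. Second, for small real $t$,
\begin{equation}\label{Bt}
\frac{\hat K(\xi-ite_1)}{\hat K(\xi)}=1+tB_t(\xi),\qquad
B_t(\xi)=\frac1{\hat K(\xi)}\int_0^1\!\!\int z_1K(z)\,e^{\tau tz_1+i\xi^\top z}\,dz\,d\tau .
\end{equation}
By Lemma \ref{A2}, $B_t$ and each of its derivatives in $t$ are bounded in $S^{-1}$.

\smallskip\noindent{\it Step 2: separating the point mass.} For a function $u$ of class $C^{d+1}$ on $\R^d\setminus\{0\}$, with $r=\|y\|$, let
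\begin{equation}\label{Q}
Q_p(u)=\max_{|\gamma|\le d+1}\ \sup_{y\ne0}\ \frac{r_*^{(|\gamma|-2)_+}\,|\partial^\gamma u(y)|}{U_p(y)} .
\end{equation}
Let $Q_p^+$ be the same norm for functions of one variable on $(0,\infty)$, with ordinary derivatives. Consider the Banach space of real functions $M\in C^1[0,\infty)\cap C^{d+2}(0,\infty)$ with
\[
\tn{M}=\sup|M|/U_a+\eps^{-1}Q^+_{a+1}(M')<\infty .
\]
Note that $\tn{M_0}\le C$. For $M$ in this space, define
\[
\nu(M)=M'(0)/K'(0),\qquad \widetilde M=M-\nu(M)K,\qquad P(M)=\hat K(D)^{-1}\widetilde M .
\]
Then $|\nu(M)|\le C\eps\tn{M}$, $\tn{\widetilde M}\le C\tn{M}$ and $\widetilde M'(0)=0$.

For $r\le1$ write $\widetilde M'(r)=\widetilde M''(0)r+f(r)$. Then $|f^{(j)}(r)|\le C\eps\tn{M}r^{2-j}$ for $j\le d+1$, and $\nabla\widetilde M(y)=\widetilde M''(0)y+f(r)y/r$. Using the chain rule for $r\ge1$ as well, we obtain
\begin{equation}\label{Qtilde}
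Q_a(\widetilde M)\le C\tn{M},\qquad Q_{a+1}(\partial_j\widetilde M)\le C\eps\tn{M}.
\end{equation}
Since $P(M)=\widetilde M+\sum_jh_j(D)\partial_j\widetilde M$, Lemma \ref{A3}(b) shows that $P(M)$ is a locally integrable function. It is real and radial, and
\begin{equation}\label{PM}
|P(M)-M|\le C\eps\,\tn{M}\,U_a\,r_*^{2-d}.
\end{equation}
Let $\pi_M$ be the signed measure with mass $\nu(M)$ at the origin and density $P(M)$.

\smallskip\noindent{\it Step 3: solving the equation.} Take $\pi=\pi_M$ in (\ref{eqP}), with $\eta(r)$ replaced for the moment by a small constant $t$. The point mass contributes $\nu(M)K'(r)e^{-tr}$. By (\ref{Bt}), the density contributes $\{1+tB_t(D)\}(\partial_1+t)\widetilde M$, evaluated at $re_1$. This is first an identity of tempered distributions on $\R^d$. It holds pointwise off the origin because both sides are continuous there. The left side of (\ref{eqP}) is therefore $M'+\eta M-\mathcal{E}M$, where
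\begin{align*}
-\mathcal{E}M(r)=\Big[&\nu(M)\{K'(r)(e^{-tr}-1)-tK(r)\}\\
&+t\,\big(B_t(D)\partial_1\widetilde M\big)(re_1)+t^2\big(B_t(D)\widetilde M\big)(re_1)\Big]_{t=\eta(r)} .
\end{align*}
After the substitution $t=\eta(r)$, the expression in braces and its derivatives are $O(\eps U_{a+2})$. For the other two terms, we use (\ref{Qtilde}), Lemma \ref{A3}(a) for $B_t$ and its $t$-derivatives, the bounds on $\eta^{(j)}$, and the chain rule. The result is
\[
Q^+_{a+2}(\mathcal{E}M)\le C\eps^2\,\tn{M}.
\]

Put $\mathcal{I}E(r)=M_0(r)\int_0^rE/M_0$. If $Q^+_{a+2}(E)\le1$, then $|\mathcal{I}E|\le CU_a/\eps$. Repeated differentiation of $(\mathcal{I}E)'=E-\eta\,\mathcal{I}E$ gives $Q^+_{a+1}((\mathcal{I}E)')\le C$. So $\mathcal{IE}$ has norm $O(\eps)$. The function $M=\sum_{j\ge0}(\mathcal{IE})^jM_0$ satisfies $M'+\eta M=\mathcal{E}M$ and $\tn{M-M_0}\le C\eps$. Thus $\pi_M$ solves (\ref{eqP}).

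\smallskip\noindent{\it Step 4: positivity.} The error in (\ref{PM}) is unbounded near the origin, so we must find the sign of the singular part of $P(M)$. Let $\chi$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Decompose
\[
M=M_1+\eps\sqrt a\,Y+M_2,\qquad M_1=\chi+(1-\chi)M_0,\qquad Y(r)=-r\chi(r).
\]
Then $M_2=M-M_0+\chi\,(M_0-1+\eps\sqrt a\,r)$. The last summand and its derivatives are $O(\eps^2)$, so $\tn{M_2}\le C\eps$. By Step 2,
\begin{equation}\label{M2}
|\nu(M_2)|\le C\eps^2,\qquad|P(M_2)|\le C\,(\eps+\eps^2r_*^{2-d})\,U_a .
\end{equation}
The function $M_1$ is smooth on $\R^d$, and its derivatives of positive order are $O(\eps U_a)$. The last part of Lemma \ref{A3}(b) gives
\begin{equation}\label{M1}
\nu(M_1)=0,\qquad|P(M_1)-M_0|\le C\eps\,U_a .
\end{equation}

Finally, $\nu(Y)=1/|K'(0)|\ge c$. The function $\widetilde Y$ is bounded in $\mathcal{P}$, with $\widetilde Y'(0)=0$ and
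\[
\widetilde Y'''(0)=\frac{K'''(0)}{K'(0)}=\frac{k'''(0)}{k'(0)}-\eps^2\ \ge\ c
\]
by {\bf C3}. The first and third derivatives of $\widetilde Y-\frac12\widetilde Y'''(0)(1+r)e^{-r}$ vanish at $0$. By Lemma \ref{A2}, (\ref{explicit}) and (\ref{Khat}), the Fourier transform of $P(Y)$ is therefore
\[
\frac{(d+1)\,\widetilde Y'''(0)}{2\,|K'(0)|}\;\frac1{1+\|\xi\|^2}+h(\xi),
\]
with $h$ bounded in $S^{-4}\subset S^{-5/2}$. The inverse transform of $(1+\|\xi\|^2)^{-1}$ is $\int_0^\infty e^{-t}\phi_{\sqrt{2t}}\,dt$. It is positive, and it is at least $cr^{2-d}$ for $r\le1$, as one sees by keeping $r^2\le t\le2r^2$. By Lemma \ref{A3}(c), the inverse transform of $h$ is $O(r^{5/2-d})$ and decreases rapidly at infinity. Hence
\begin{equation}\label{Y}
P(Y)\ge(c\,r_*^{2-d}-C)\,U_a .
\end{equation}

Combining (\ref{M2}), (\ref{M1}) and (\ref{Y}), we get, for small $\eps$, $\nu(M)\ge c\eps-C\eps^2>0$ and
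\[
P(M)\ \ge\ M_0+\{(c\eps-C\eps^2)\,r_*^{2-d}-C\eps\}\,U_a\ \ge\ c\,U_a .
\]
The upper bound in (\ref{goal}) follows from (\ref{PM}). \qed

\subsection{Examples and discussion}

\subsubsection{Exponential and total variation losses}

Conditions {\bf C1} and {\bf C3} hold for $1-e^{-\|\delta-\theta\|/\lambda}$, and for mixtures of these losses over $\lambda$ in a compact subset of $(0,\infty)$. By scaling, Theorem \ref{thmP} can be read with the variance fixed: for $X\sim N_d(\theta,I_d)$, the estimator $\{1-(d-2)/\|X\|^2\}_+X$ is admissible and minimax under $1-e^{-\|\delta-\theta\|/\lambda}$ for all small enough $\lambda>0$. The gain over $X$ at the origin does not vanish in this regime. The risk of $\delta^+_{d-2}$ there is at most $\mathbb{P}(\chi^2_d>d-2)$, while that of $X$ tends to $1$ as $\lambda\to0$.

This loss also arises in predictive density estimation. By the $L^1$ identity of \cite{kms17}, $1-e^{-\|\delta-\theta\|/\lambda}$ is the total variation distance between the translates, by $\delta$ and by $\theta$, of the normal scale mixture whose coordinates have the Laplace density $\lambda^{-1}e^{-2|y|/\lambda}$. For small $\lambda$, no plug-in estimator of that density therefore dominates the one based on $\delta^+_{d-2}$.

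\subsubsection{The role of the cusp}

Part (a) of Theorem \ref{thmP} needs a loss that is not differentiable at zero error. Suppose that {\bf C1} holds with $\sqrt t\,\rho'(t)\to0$ as $t\to0$, and take $\sigma=1$. If $\delta_a^+$ were generalized Bayes with respect to $\pi$, then
\[
\int\theta\,\rho'(\|\theta\|^2)\,e^{x^\top\theta-\|\theta\|^2/2}\,\pi(d\theta)=0\qquad\hbox{for }\|x\|^2<a .
\]
Taking the divergence in $x$ shows that $\pi$ is concentrated at the origin. Its Bayes rule is then identically $0$, a contradiction. With a cusp, a point mass at the origin can hold the Bayes rule at $0$ on a whole ball. The condition $k'''(0)<0$ is used only in Step 4, where it makes the accompanying density positive.

\section{Concluding remarks}

For a normal mean and the concave losses studied here, familiar shrinkage estimators in closed form improve on $X$ and cannot themselves be improved. This holds for the Baranchik-type estimators (\ref{bar}) under {\bf C1} and {\bf C2}, when $a_*\le a<2a_*$ and $b$ is large. It holds for the positive-part estimator under the unbalanced losses satisfying {\bf C1} and {\bf C3}, when $d-2\le a\le2(d-2)$ and $\sigma$ is large.

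Several questions remain. We have not computed $b_0$ or $\sigma_0$. A usable value of $b_0$ would matter in practice, since the gain of $\delta_{a,b}$ over $X$ is $O(1/b)$. We do not know whether $\delta^+_{d-2}$ is admissible under $\|\delta-\theta\|$, where scale invariance leaves no small parameter. Our proofs also do not cover non-normal spherically symmetric models, or the second balanced loss of \cite{ms,hmo}, a concave function of $\omega\|\delta-X\|^2+(1-\omega)\|\delta-\theta\|^2$, when $\omega>0$.

\section{Appendix}

The arguments below use standard Fourier techniques (see \cite{sjostrand,emstein}). We give them because we need weighted bounds that are uniform in $\eps\in(0,1]$. The only property of the weights used for this uniformity is
\begin{equation}\label{peetre}
U_p(y+z)\le(1+\|z\|)^{|p|}\,U_p(y).
\end{equation}

\begin{lem}\label{A1}
The tempered distributions with $N_p(u)<\infty$ form a Banach space of continuous functions. The following hold with constants that do not depend on $\eps$.
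\begin{enumerate}
\item[{\bf (a)}] $|u|\le N_p(u)U_p$; $\;N_p\le N_{p'}$ for $p\le p'$; and $N_{p+q}(u_1u_2)\le CN_p(u_1)N_q(u_2)$.
\item[{\bf (b)}] Let $n>d+|p|$ be an integer and let $h$ be smooth. If $|\partial^\gamma h|\le1$ for $|\gamma|\le n$, then $N_p(h(D)u)\le CN_p(u)$. If $|\partial^\gamma h(\xi)|\le e^{\Gamma\|\xi\|}$ for $|\gamma|\le n$, then $\sum_m|h(D)\Box_mu|\le CN_p(u)U_p$.
\item[{\bf (c)}] If $u$ is holomorphic with $|u(y+iy')|\le U_p(y)$ for $\|y'\|<\Gamma+2$, then $N_p(u)\le C$.
\item[{\bf (d)}] $N_0(u)\le C\{\sup|u|+N_0(\nabla u)\}$.
\end{enumerate}
\end{lem}

\noindent{\bf Proof.} Completeness and the first two claims in (a) follow from $u=\sum_m\Box_mu$ and the definition. Let $\chi_1\in C_c^\infty$ equal $1$ near the support of $\chi_0$. By integration by parts, $h(D)\chi_1(D-m)$ is convolution with a function bounded by
\[
C(1+\|z\|)^{-n}\max_{|\gamma|\le n}\ \sup_{\|\xi-m\|\le C}|\partial^\gamma h(\xi)| .
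\]
With (\ref{peetre}), this proves (b). It also shows that the operators $\Box_m$ are uniformly bounded for the norm $\sup|u|/U_p$. Since $\Box_m(\Box_{m'}u_1\,\Box_{m''}u_2)=0$ unless $\|m-m'-m''\|\le C$, the product inequality follows.

For (c), write $\Box_mu(y)=\int\check\chi_0(z)e^{im^\top z}u(y-z)\,dz$. The inverse transform $\check\chi_0$ is entire and decreases rapidly on every tube. For $m\neq0$, shifting $z$ by $i(\Gamma+1)m/\|m\|$ gives $|\Box_mu|\le Ce^{-(\Gamma+1)\|m\|}U_p$.

For (d), bound finitely many terms by $C\sup|u|$. For the others, recover $\Box_mu$ from the $\Box_m\partial_ju$ through the multipliers $-i\xi_j\|\xi\|^{-2}\chi_1(\xi-m)$. \qed

\medskip
Let $S^m$ be the space of smooth $h$ with $|\partial^\gamma h(\xi)|\le C_\gamma(1+\|\xi\|)^{m-|\gamma|}$ for all $\gamma$. With $\bar c=\min(c_0,1)/2$, let $\mathcal{P}$ be the space of $u\in C^\infty[0,\infty)$ with $|u^{(j)}(r)|\le C_je^{-\bar cr}$ for all $j$. In both spaces the best constants serve as seminorms. The Fourier transform of $e^{-\lambda r}$ on $\R^d$ is $c_d\lambda(\lambda^2+\|\xi\|^2)^{-(d+1)/2}$, with $c_d>0$. Differentiating in $\lambda$ shows that $e^{-r}$ and $(1+r)e^{-r}$ have the transforms
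\begin{equation}\label{explicit}
c_d\,(1+\|\xi\|^2)^{-(d+1)/2}\qquad\hbox{and}\qquad(d+1)\,c_d\,(1+\|\xi\|^2)^{-(d+3)/2}.
\end{equation}

\begin{lem}\label{A2}
Let $u\in\mathcal{P}$. Then $\hat u\in S^{-d-1}$. If $u'(0)=0$, then $\hat u\in S^{-d-3}$, and if also $u'''(0)=0$, then $\hat u\in S^{-d-5}$. For $j\ge1$, the Fourier transform of $z_1^je^{tz_1}u(\|z\|)$ lies in $S^{-d-2}$, uniformly for $|t|\le\bar c/2$. All these maps are continuous in $u$.
\end{lem}

\noindent{\bf Proof.} Subtract from $u$ the even part of its fourth-degree Taylor polynomial, multiplied by a smooth cut-off equal to $1$ near $0$. In each case this splits the function to be transformed into an element of $C_c^\infty(\R^d)$ and a remainder $f$ with
\[
|\partial^\gamma f(z)|\le C_\gamma\|z\|^{m-|\gamma|}e^{-\bar c\|z\|/4},
\]
where $m=1,3,5,2$ respectively. For $\|\xi\|\ge1$, split the Fourier integral of $z^\gamma f(z)$ smoothly at $\|z\|=1/\|\xi\|$. Bound the inner part directly, and integrate the outer part by parts more than $d+m+|\gamma|$ times. Both are $O(\|\xi\|^{-d-m-|\gamma|})$. For $\|\xi\|\le1$ the integral is bounded. Each constant involves finitely many seminorms of $u$. \qed

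\begin{lem}\label{A3}
Let $d\ge3$ and $Q_p(u)\le1$, with $Q_p$ as in (\ref{Q}). The constants below do not depend on $\eps$ or $u$, and depend on $h$ through finitely many seminorms.
\begin{enumerate}
\item[{\bf (a)}] If $h\in S^{-1}$, then $Q_p(h(D)u)\le C$.
\item[{\bf (b)}] If $h\in S^d$, then $h(D)u$ is a locally integrable function and $|h(D)u|\le CU_p\,r_*^{2-d}$. The factor $r_*^{2-d}$ can be omitted if $u\in C^{d+1}(\R^d)$ and $|\partial^\gamma u|\le U_p$ for $|\gamma|\le d+1$.
\item[{\bf (c)}] If $h\in S^{-5/2}$, its inverse Fourier transform is a function bounded by $C_nr^{5/2-d}(1+r)^{-n}$ for every $n$.
\end{enumerate}
\end{lem}

\noindent{\bf Proof.} Take a smooth dyadic partition $1=\sum_{j\ge0}\psi_j(\xi)$, with $\psi_j$ supported in $2^{j-1}\le\|\xi\|\le2^{j+1}$ for $j\ge1$. For $h\in S^m$, the inverse transform of $h\psi_j$ is bounded by $C_n2^{j(m+d)}(1+2^j\|z\|)^{-n}$ for every $n$. Summing over $j$ proves (c). This bound also gives $|(h\psi_0)(D)u|\le CU_p$.

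The derivatives of $u$ of order at most two are bounded near the origin. So the distributional Laplacian $f$ of $u$ is the pointwise one, and $|\partial^\gamma f|\le CU_p\,r_*^{-|\gamma|}$ for $|\gamma|\le d-1$. For $j\ge1$ we have $(h\psi_j)(D)u=g_j*f$, where $\hat g_j=-h\psi_j/\|\xi\|^2$. All moments of $g_j$ vanish. Let $T_y$ be the Taylor polynomial of degree $d-2$ of $z\mapsto f(y-z)$ at $z=0$. Then, with $r=\|y\|$,
\[
|f(y-z)-T_y(z)|\le C\,U_p(y)\,(1+\|z\|)^{|p|}\,(\|z\|/r_*)^{d-1}.
\]
This follows from Taylor's formula if $\|z\|\le r_*/2$, and by bounding each term separately otherwise. Estimating the convolution with and without subtracting $T_y$ gives
\[
|(h\psi_j)(D)u|\le C\,2^{j(m-2)}\min\{1,(2^jr_*)^{1-d}\}\,U_p .
\]
The sum over $j$ is at most $CU_p$ if $m<2$, and at most $CU_p\,r_*^{2-m}$ if $2<m<d+1$. In both cases it converges locally uniformly off the origin.

Part (a) follows on applying this to $\xi^\gamma h\in S^{|\gamma|-1/2}$ for $|\gamma|\le d+1$. For (b) take $m=d$. The majorant is locally integrable, so the series converges in the sense of distributions to its pointwise sum. Under the additional assumption in (b), the same argument applies with $r_*$ replaced by $1$. \qed

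\end{document}
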